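# Sparse Autoregression with Long Lags: Presample Screening and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector autoregression of dimension $p$ and maximal lag $d$ is usually fitted from $T+d$ observations, of which the first $d$ serve only as regressors. With $s$ nonzero coefficients, the benchmark squared error is $s\log(pd)/T$. We ask whether the maximal lag has to be paid for. Let $G$ bound the gain of the filter that generates the series from its Gaussian innovations. For $2\le s\le p$, $2\le G\le pd$, and all $d$ and $T$, we prove that the minimax risk has order
$$s\,\min\Big\{1,\ \frac{\log(p\,\min\{d,\,TG\})}{T}\Big\}.$$
For a process of bounded gain, the factor $\log d$ is therefore unnecessary, although $\ell_0$-constrained least squares provably pays it. A seasonal root close to the unit circle brings the factor back. The rate is attained by least squares over lag sets that are connected through large sample autocovariances. When the gain and the $\ell_1$ norm of each equation's coefficients are bounded, a variant of iterative hard thresholding attains it in polynomial time.

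## 1. Introduction

Sparse autoregressions are attractive when a few long lags matter. In hourly data, the daily, weekly and annual cycles sit at lags 24, 168 and 8760. The largest lag under consideration can then be nearly as long as the record itself.

**Sparse regression over many lags.** Yuan & Ding (2026) study $\ell_0$-constrained least squares for mixing Gaussian series and apply it to a VAR($d$) observed at times $1,\dots,T+d$. This gives $T$ regression rows and $dp^2$ candidate coefficients. Their squared error bound contains the familiar factor $s\log(dp^2)/T$, which they present as the minimax error by analogy with independent designs.

**The presample.** The analogy ignores the first $d$ observations, which we call the presample. They cannot serve as responses, because some of their regressors are unobserved. Still, their law depends on the unknown coefficients. The record contains $T+d-h$ pairs at distance $h$, so all but the longest lags are seen far more than $T$ times. This raises the question of this paper: *how many of the $d$ candidate lags does an estimator have to pay for?*

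**Our contributions.** On the logarithmic scale, the answer is $d_{\rm eff}=\min\{d,TG\}$.

- **A screening property.** Apart from negligible terms, the active lags are linked to lag zero by steps at which the autocovariance is large. The record confines these steps to a set whose size is bounded independently of $d$ (Proposition 3.3).
- **Guarantees free of the maximal lag.** Screened least squares has risk $O(s\log(pG\min\{d,T\})/T)$, with no burn-in and only logarithmic dependence on $G$ (Theorem 3.4). Theorem 3.5 gives a polynomial-time counterpart.
- **Matching lower bounds.** Theorem 3.7 and Corollary 3.8 determine the minimax rate in all five parameters. Theorem 3.9 shows the same transition for a single series.
- **Suboptimality of least squares.** The unscreened $\ell_0$ estimator pays $\log d$ even on white noise (Proposition 4.1).

**Paper organization.** Section 1.1 discusses earlier work and fixes notation. Section 2 describes the model, and Section 3 contains the main results. Section 4 compares them with unscreened least squares, and Section 5 lists what remains open. All proofs are in the appendices.

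### 1.1. Related Work and Notations

**Sparse autoregression.** Basu & Michailidis (2015), Kock & Callot (2015) and Wong et al. (2020) analyze the LASSO for dependent data. Their bounds involve the logarithm of the number of regressors and depend polynomially on measures of stability or mixing. Measuring stability through the spectral density, as we do, follows Basu & Michailidis. Wang & Tsay (2023) obtain minimax rates for robust VAR estimation.

The closest work on long lags is Kazemipour et al. (2017). For a scalar series with coefficient $\ell_1$ norm below one, they obtain the rate $s\log d/T$ and a minimax optimality result when $T\gtrsim s\max\{\log^2d,\sqrt{d\log d}\}$. In that range $\log d\lesssim\log T$, so the effect studied here cannot be seen.

**Screening and moment methods.** Searching over connected sets in a thresholded covariance graph is the idea of graphlet screening (Jin et al., 2014; Ke et al., 2014). We use it to reduce the statistical cost of the search. Han et al. (2015) estimate sparse VARs from the Yule–Walker equations, and Loh & Wainwright (2012) use an $\ell_1$ constraint to handle indefinite Gram matrices. Our second algorithm combines these devices with the enlarged sparsity level of Jain et al. (2014).

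**Regression without mixing.** Logarithmic dependence on conditioning is known for dense first-order systems (Simchowitz et al., 2018). We obtain it through the method of mixtures, as in Abbasi-Yadkori et al. (2011).

**Notation.** For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $\Theta=(B_1,\dots,B_d)^\top\in\mathbb R^{dp\times p}$, put
$$\Theta(z)=\sum_{k=1}^dB_kz^k,\qquad \|\Theta\|_{\mathbb T}=\max_{|z|=1}\|\Theta(z)\|.$$
Then $\|\Theta\|_\infty\le\|\Theta\|_{\mathbb T}\le\|\Theta\|_1$. Lag $k$ is *active* if $B_k\ne0$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the number $b$ in Assumption 2.2.

## 2. Preliminaries

**Time series model.** Let $N=T+d$. We observe $Z_1,\dots,Z_N\in\mathbb R^p$ from the stationary solution of
$$Z_t=\sum_{k=1}^dA_kZ_{t-k}+\varepsilon_t,\qquad\varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma_\varepsilon).$$
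The parameter is $\Theta^*=(A_1,\dots,A_d)^\top$. Write $X_t=(Z_{t-1}^\top,\dots,Z_{t-d}^\top)^\top$. Let $X$, $Y$ and $W$ have rows $X_t^\top$, $Z_t^\top$ and $\varepsilon_t^\top$ for $d<t\le N$, so that $Y=X\Theta^*+W$.

**Empirical least squares.** The problem considered by Yuan & Ding is
$$\min_\Theta\|Y-X\Theta\|_F^2\quad\text{subject to}\quad\|\Theta\|_0\le s.\tag{1}$$

**Assumptions.** Let $\mathcal P(s,G)$ be the class of models that satisfy the following three conditions.

**Assumption 2.1** (Sparsity)**.** $\|\Theta^*\|_0\le s$, where $1\le s\le\min\{dp^2,pT\}$.

**Assumption 2.2** (Scale)**.** For a fixed $b\ge2$, we have $\|\Theta^*\|_{\mathbb T}\le b$ and $b^{-1}I\preceq\Sigma_\varepsilon\preceq I$.

**Assumption 2.3** (Gain)**.** For $|z|\le1$, the matrix $I-\Theta^*(z)$ is invertible and $\|(I-\Theta^*(z))^{-1}\|\le G$, where $G\ge2$.

Every stable model has finite gain. The gain need not grow with the lag: for $Z_t=\rho Z_{t-d}+\varepsilon_t$ it is $1/(1-|\rho|)$.

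Put $\mu=b^{-1}(1+b)^{-2}$. The spectral density, normalized to integrate against $d\omega/2\pi$, lies between $\mu I$ and $G^2I$. Hence the covariance matrix $\Sigma$ of any finite family of distinct variables $Z_{t,i}$ satisfies
$$\mu I\preceq\Sigma\preceq G^2I.\tag{2}$$

## 3. $\ell_0$-Constrained Autoregression with a Presample

We first show what the whole record reveals about the active lags. We then turn this into two estimators and prove matching lower bounds.

### 3.1. Autocovariances and Connected Lag Sets

Let $\Gamma(h)=\mathbb E\,Z_{t+h}Z_t^\top$. For $0\le h\le d$, estimate it from all available pairs:
$$\hat\Gamma(h)=\frac1{N-h}\sum_{t=1}^{N-h}Z_{t+h}Z_t^\top,\qquad\hat\Gamma(-h)=\hat\Gamma(h)^\top.$$
The number of pairs increases as $h$ decreases, so a union bound over lags is a convergent series.

**Proposition 3.1** (Uniform accuracy of autocovariances)**.** *For every model in $\mathcal P(s,G)$, every integer $n\ge1$ and every $x>0$,*
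$$\mathbb P\Big(\max_{0\le h\le d,\ N-h\ge n}\|\hat\Gamma(h)-\Gamma(h)\|_\infty>G^2x\Big)\le4p^2\min\{d+1,n\}\,e^{-cn\min\{x,x^2\}}.$$

We cannot simply discard lags with small autocovariance, since an active lag can have autocovariance zero. What can be screened are the differences between lags.

**Definition 3.2** (Connected lag set)**.** Let $H\subseteq\{1,\dots,d\}$. A set $\mathcal L\subseteq\{1,\dots,d\}$ is *$H$-connected* if the graph on $\mathcal L\cup\{0\}$ that joins $k$ and $l$ when $|k-l|\in H$ is connected.

With $C_0$ a large absolute constant, set
$$\eta=\frac{\mu}{6b^2s^3T},\qquad n_0=\Big\lceil\frac{C_0G^4}{\eta^2}\log\frac{pGT}{\eta}\Big\rceil,$$
$$\hat H=\{1\le h\le d:\ N-h<n_0\ \text{ or }\ \|\hat\Gamma(h)\|_\infty>2\eta\}.\tag{3}$$
Thus a step is kept if it has too few pairs to be tested, or if it passes the test.

**Proposition 3.3** (Screening)**.** *For every model in $\mathcal P(s,G)$ there are a deterministic set $H_+$ with $|H_+|\le(pGT)^C$ and a deterministic matrix $\Theta^\circ$, obtained from $\Theta^*$ by deleting some lags, such that*
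$$\|\Theta^\circ-\Theta^*\|_{\mathbb T}\le1,\qquad\mathbb E\|X(\Theta^\circ-\Theta^*)\|_F^2\le1.$$
*With probability at least $1-(pGT)^{-4}$, we have $\hat H\subseteq H_+$ and the active lags of $\Theta^\circ$ form an $\hat H$-connected set.*

Both propositions are proved in Appendix A.

### 3.2. Algorithms and Guarantees

**Screened least squares.** The first estimator adds two constraints to Problem (1).

---
**Algorithm 1** Screened $\ell_0$ Least Squares

**Input:** observations $Z_1,\dots,Z_N$ and bounds $s,b,G$.

1. Compute $\hat H$ from (3).
2. Let $\mathcal F$ be the set of $\Theta$ with $\|\Theta\|_0\le s$ and $\|\Theta\|_{\mathbb T}\le b+1$ whose active lags lie in some $\hat H$-connected set of at most $s$ lags.

**Output:** $\hat\Theta\in\arg\min_{\Theta\in\mathcal F}\|Y-X\Theta\|_F^2$.

---

**Theorem 3.4** (Risk of screened least squares)**.** *Let $\Lambda=\log(pG\min\{d,T\})$. For every model in $\mathcal P(s,G)$,*
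$$\mathbb E\Big[\|\hat\Theta-\Theta^*\|_F^2+\frac1T\|X(\hat\Theta-\Theta^*)\|_F^2\Big]\le C\,\frac{s\Lambda}T.$$

Connectivity removes the dependence on $d$. The bound on $\|\Theta\|_{\mathbb T}$ removes the need for a minimal sample size. It gives curvature outside a ball whose radius is the statistical error, so we avoid the extra logarithms in restricted isometry bounds for convolution designs (Krahmer et al., 2014).

**Iterative hard thresholding (IHT).** Algorithm 1 is combinatorial. For a fast method, let $\hat\Sigma\in\mathbb R^{dp\times dp}$ have $(k,l)$ block $\hat\Gamma(l-k)$, and let $\hat R\in\mathbb R^{dp\times p}$ have $k$-th block $\hat\Gamma(-k)$. Let $P_{\bar s}$ keep the $\bar s$ entries of largest magnitude. Let $\Pi_L$ be the Euclidean projection of each column onto the $\ell_1$ ball of radius $L$; it does not enlarge supports.

---
**Algorithm 2** Yule–Walker IHT

**Input:** observations $Z_1,\dots,Z_N$, bounds $s,b,G,L$, and iteration count $K$.

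1. Set $\kappa=G^2/\mu$, $\bar s=\lceil4\kappa^2\rceil s$ and $\Theta^0=0$.
2. For $j=0,\dots,K-1$, set $\Theta^{j+1}=\Pi_LP_{\bar s}\big(\Theta^j-G^{-2}(\hat\Sigma\Theta^j-\hat R)\big)$.

**Output:** $\Theta^K$.

---

**Theorem 3.5** (Risk and iteration complexity of IHT)**.** *Take a model in $\mathcal P(s,G)$ in which every column of $\Theta^*$ has $\ell_1$ norm at most $L$. If $\Lambda_0:=\log(2p\min\{d,T\})\le T$ and $K\ge\kappa\log T$, then*
$$\mathbb E\|\Theta^K-\Theta^*\|_F^2\le C\kappa^4(1+L)^2\,\frac{s\Lambda_0}T.$$

Both theorems are proved in Appendix B.

*Remark* 3.6 (Lag selection). Suppose the nonzero coefficients have magnitude at least $\theta_{\min}$. By Theorem 3.4 and Markov's inequality, thresholding $\hat\Theta$ at $\theta_{\min}/2$ recovers the support with probability at least $1-Cs\Lambda/(T\theta_{\min}^2)$. For fixed $p,s,G,\theta_{\min}$, a bounded number of observations beyond the maximal lag therefore suffices, however large $d$ is.

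### 3.3. Minimax Lower Bounds

The presample can be made nearly useless. Consider
$$Z_{t,1}=\rho Z_{t-d,1}+\tau Z_{t-k,2}+\varepsilon_{t,1},$$
where the second series is white noise and $k$ is unknown. For $t\le d$, the term $\rho Z_{t-d,1}$ is unobserved and acts as additional noise. A presample pair then carries only about $1-\rho^2\asymp1/G$ of the information in a regression row. The last $TG$ lags are all about as hard to test as lag $d$.

**Theorem 3.7** (Lower bound)**.** *Let $2\le s\le p$ and $d_{\rm eff}=\min\{d,TG\}$. Every estimator $\tilde\Theta$ based on $Z_1,\dots,Z_N$ satisfies*
$$\sup_{\mathcal P(s,G)}\mathbb E\|\tilde\Theta-\Theta^*\|_F^2\ge c\,s\min\Big\{1,\frac{\log(p\,d_{\rm eff})}T\Big\}.$$
*This holds already for models with $\Sigma_\varepsilon=I$ and column $\ell_1$ norms at most 2.*

**Corollary 3.8** (Minimax rate)**.** *For all $d,T\ge1$, $2\le s\le p$ and $2\le G\le pd$,*
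$$\inf_{\tilde\Theta}\sup_{\mathcal P(s,G)}\mathbb E\|\tilde\Theta-\Theta^*\|_F^2\asymp s\min\Big\{1,\frac{\log(p\min\{d,TG\})}T\Big\}.$$

This range of $G$ covers the whole transition, since $d_{\rm eff}=d$ once $G\ge d/T$. For bounded $G$ and bounded $L\ge2$, Algorithm 2 matches the lower bound as well.

With a single series, there is no independent source to attach to the unknown lag. We instead hide the lag in a partial autocorrelation, using the polynomial
$$1-\tau z^k+\rho\tau z^{d-k}-\rho z^d.$$

**Theorem 3.9** (Scalar autoregression)**.** *Let $p=1$, $s\ge3$, $T\ge C$ and $d\ge8T$. Every estimator $\tilde\Theta$ satisfies*
$$\sup_{\mathcal P(s,G)}\frac1T\,\mathbb E\|X(\tilde\Theta-\Theta^*)\|_F^2\ge c\min\Big\{1,\frac{\log d_{\rm eff}}T\Big\},\qquad\sup_{\mathcal P(s,G)}\mathbb E\|\tilde\Theta-\Theta^*\|_F^2\ge c\,\frac{\log T}T.$$

For fixed $s$, Theorem 3.4 matches the first bound when $G\le d$ and $\log d_{\rm eff}\le T$. It matches the second when $G$ is at most polynomial in $T$. The proofs are in Appendix C.

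## 4. Comparison with Unscreened Least Squares

**The mixing bound.** In a VAR($d$), the pairs $(X_t,Z_t)$ and $(X_{t+\ell},Z_{t+\ell})$ share a coordinate for $\ell\le d$. The corresponding $\alpha$-mixing coefficient is therefore $1/4$, and the mixing sum $S_\alpha(T)$ of Yuan & Ding is at least $\min\{d,T\}/4$. As a result, their Theorem 3.3 requires $T\gtrsim d^2s\log(pd)$, and its squared error bound carries a factor $d^2$. Theorem 3.4 has neither cost.

**The estimator itself.** The factor $\log d$ cannot be removed by a better analysis of Problem (1).

**Proposition 4.1** (Least squares pays for every lag)**.** *Let $\Theta^*=0$, $\Sigma_\varepsilon=I$, $s\le p$, $4\le T^2\le d$ and $\log(pd)\le T$. With probability at least $0.7$, every solution $\Theta^{\rm LS}$ of (1) satisfies*
$$\|\Theta^{\rm LS}-\Theta^*\|_F^2\ge c\,\frac{s\log(pd)}T.$$

For example, fix $p$ and $s$, and let $d=\lfloor e^{T/2}\rfloor$. Least squares is then inconsistent, while both algorithms have risk $O(\log T/T)$ on the same data. The proof is in Appendix D.

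## 5. Discussion

The statistical price of a long lag window depends on the persistence of the process. An optimal estimator pays for $\min\{d,TG\}$ lags, and the presample takes care of the rest. The improvement over $\log(pd)$ is unbounded only when $d$ grows faster than every power of $pTG$. The absence of polynomial factors in $d$ and $G$ from Theorem 3.4 matters in ordinary regimes too.

Three limitations remain. First, the upper bounds allow $s>p$, but we have not determined the sharp dependence on $s$ there. Two weak lags of one source leave a trace at their difference, which the whole record can see, so our construction uses each source once. Second, our bounds do not match when $G$ is superpolynomial in $pd$. Third, only the combinatorial estimator has logarithmic dependence on $G$. It also needs an upper bound on $G$, although replacing $G$ by a fixed power of $G$ costs only a constant.

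## A. Proofs for Section 3.1

We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For a standard Gaussian vector $g$ and a square matrix $M$,
$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>y)\le2\exp\big(-c\min\{y^2/\|M\|_F^2,\ y/\|M\|\}\big).$$

*Proof of Proposition 3.1.* Put $n_h=N-h$. An entry of $\hat\Gamma(h)$ is a quadratic form in the observations. Its matrix is $1/n_h$ times a partial permutation matrix with $n_h$ ones. Its operator norm and squared Frobenius norm thus both equal $1/n_h$. By (2) and Hanson–Wright, the entry deviates from its mean by more than $G^2x$ with probability at most $2e^{-cn_h\min\{x,x^2\}}$.

Let $y=cn\min\{x,x^2\}$. If $y<1$, the claimed bound exceeds one. Otherwise, the relevant $n_h$ are at most $d+1$ distinct integers, each at least $n$. Grouping the integers into blocks of length $n$ gives
$$\sum_he^{-yn_h/n}\le\min\Big\{(d+1)e^{-y},\ n\sum_{i\ge1}e^{-iy}\Big\}\le2\min\{d+1,n\}e^{-y}.$$
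A union bound over the $p^2$ entries finishes the proof. $\square$

*Proof of Proposition 3.3.* Define the deterministic subsets of $\{1,\dots,d\}$
$$H_-=\{h:\|\Gamma(h)\|_\infty>3\eta\},\qquad H_+=\{h:N-h<n_0\text{ or }\|\Gamma(h)\|_\infty>\eta\}.$$
Apply Proposition 3.1 with $n=n_0$ and $x=\eta/G^2$. For large $C_0$, it shows that $H_-\subseteq\hat H\subseteq H_+$ with probability at least $1-(pGT)^{-4}$.

Parseval's identity gives $\sum_h\|\Gamma(h)\|_F^2\le pG^4$. Since $s\le pT$,
$$|H_+|\le n_0+pG^4/\eta^2\le(pGT)^C.$$

Consider the graph on $0$ and the active lags of $\Theta^*$ that joins $k,l$ when $|k-l|\in H_-$. Let $\Theta^\circ$ retain the lags in the component of $0$. These lags are $H_-$-connected, and hence $\hat H$-connected on the event above.

Put $D=\Theta^*-\Theta^\circ$. We have $D^\top X_t=Z_t-\Theta^{\circ\top}X_t-\varepsilon_t$, and $\varepsilon_t$ is independent of $X_t$. Therefore
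$$\mathbb E\|D^\top X_t\|_2^2=\mathbb E\langle D^\top X_t,\ Z_t-\Theta^{\circ\top}X_t\rangle.$$
Every covariance in the expansion of the right side pairs a lag outside the component of $0$ with one inside it. Each is thus at most $3\eta$ in magnitude, and
$$\mathbb E\|D^\top X_t\|_2^2\le3\eta\|D\|_1(1+\|\Theta^\circ\|_1)\le6b^2s^2\eta=\frac\mu{sT}.$$
Summing over the $T$ rows gives $\mathbb E\|XD\|_F^2\le1$. By (2), $\|D\|_F^2\le1/(sT)$, so $\|D\|_{\mathbb T}\le\sqrt s\|D\|_F\le1$. $\square$

## B. Proofs for Section 3.2

We begin with a lower tail bound for a fixed direction.

**Lemma B.1.** *Fix $\Delta\in\mathbb R^{dp\times p}$, $\Delta\ne0$. Suppose the variables $Z_{t,i}$ that enter $X\Delta$ have joint covariance at least $\lambda I$, with $\lambda>0$. Then*
$$\mathbb P\Big(\|X\Delta\|_F^2\le\frac{\lambda T}4\|\Delta\|_F^2\Big)\le\exp\Big(-\frac{T\|\Delta\|_F^2}{8\|\Delta\|_{\mathbb T}^2}\Big).$$

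*Proof.* Write $\operatorname{vec}(X\Delta)=M\zeta$, where $\zeta$ lists those variables. Up to reordering, $M$ is a submatrix of the block Toeplitz operator with symbol $\Delta(z)$. Hence $\|M\|\le\|\Delta\|_{\mathbb T}$, and also $\|M\|_F^2=T\|\Delta\|_F^2$.

Set $a=1/(2\lambda\|\Delta\|_{\mathbb T}^2)$. Since $\log(1+y)\ge y/2$ on $[0,1]$,
$$\mathbb Ee^{-a\|X\Delta\|_F^2}\le\det(I+2a\lambda MM^\top)^{-1/2}\le e^{-a\lambda T\|\Delta\|_F^2/2}.$$
Markov's inequality gives the claim. $\square$

*Proof of Theorem 3.4.* Let $\mathcal E$ be the event of Proposition 3.3. Put $\hat\Delta=\hat\Theta-\Theta^*$ and $b'=2b+1$, so that $\|\hat\Delta\|_{\mathbb T}\le b'$. Assumption 2.1 implies $\log s\le2\Lambda$.

*Step 1: Counting supports.* An $H_+$-connected set of at most $s$ lags can be generated from $\{0\}$ in $s$ steps. Each step picks an earlier element and adds a number in $H_+\cup(-H_+)\cup\{0\}$. There are thus at most $(s(2|H_+|+1))^s$ such sets. Each carries at most $(sp^2+1)^s$ supports of size at most $s$.

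We use this count when $d>T$, and the trivial count $(dp^2+1)^s$ when $d\le T$. Adjoining $\operatorname{supp}\Theta^*$ to each support gives a deterministic family $\mathcal S$ of sets of size at most $2s$, with
$$\log|\mathcal S|\le Cs\Lambda.$$
Let $\mathcal D$ be the set of $\Delta$ supported in some $S\in\mathcal S$ and satisfying $\|\Delta\|_{\mathbb T}\le b'$. On $\mathcal E$, we have $\hat\Delta\in\mathcal D$.

Fix $x\ge0$ and put $\ell=s\Lambda+x$. Each of the next three steps excludes an event of probability at most $e^{-x}$.

*Step 2: A crude upper bound.* The sets in $\mathcal S$ involve at most $2s|\mathcal S|$ columns of $X$. Each column is Gaussian with covariance at most $G^2I_T$. By a chi-square tail bound and a union bound, all these columns have squared norm at most $B=CG^2(T+\ell)$. Hence
$$\|X\Delta\|_F^2\le2sB\|\Delta\|_F^2\tag{4}$$
for every $\Delta$ supported in a member of $\mathcal S$. Since $sB/T\le Cs^2G^2(1+\ell/s)$, we also have
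$$s\log(2+2sB/T)\le C\ell.\tag{5}$$

*Step 3: The noise term.* Identify a matrix $\Delta$ supported in $S$ with a vector $\delta\in\mathbb R^S$. Write $\|X\Delta\|_F^2=\delta^\top V_S\delta$ and $\langle W,X\Delta\rangle=g_S^\top\delta$.

The innovation $\varepsilon_t$ is independent of the past and has covariance at most $I$. Conditioning successively gives $\mathbb E\exp(g_S^\top\delta-\frac12\delta^\top V_S\delta)\le1$. Integrating over $\delta\sim\mathcal N(0,I/T)$ yields
$$\mathbb E\Big[\det(I+V_S/T)^{-1/2}\exp\big(\tfrac12g_S^\top(V_S+TI)^{-1}g_S\big)\Big]\le1.$$
By Markov's inequality, a union bound, (4) and (5), every $S\in\mathcal S$ satisfies
$$g_S^\top(V_S+TI)^{-1}g_S\le2\log|\mathcal S|+2x+2s\log(1+2sB/T)\le C\ell.$$
Cauchy–Schwarz then gives, for all $\Delta\in\mathcal D$,
$$\langle W,X\Delta\rangle^2\le C\ell\,\big(\|X\Delta\|_F^2+T\|\Delta\|_F^2\big).\tag{6}$$

*Step 4: Curvature outside a small ball.* Let $r^2=C_1\ell/T$ and $\gamma=(\mu T/(32sB))^{1/2}$. For each $S\in\mathcal S$, choose a $\gamma r$-net inside
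$$\{\Delta:\operatorname{supp}\Delta\subseteq S,\ \|\Delta\|_{\mathbb T}\le b',\ \|\Delta\|_F=r\}.$$
By (5), these nets have at most $|\mathcal S|(1+2/\gamma)^{2s}\le e^{C\ell}$ points in total, with $C$ independent of $C_1$.

By Lemma B.1 with $\lambda=\mu$, each net point satisfies $\|X\Delta\|_F\ge r\sqrt{\mu T}/2$ except with probability $e^{-C_1\ell/(8b'^2)}$. For large $C_1$, a union bound makes this hold at all net points. By (4), every $\Delta\in\mathcal D$ of norm $r$ then satisfies $\|X\Delta\|_F\ge r\sqrt{\mu T}/4$.

The set $\mathcal D$ is closed under multiplication by numbers in $[0,1]$, so longer elements can be rescaled to norm $r$. Thus, for all $\Delta\in\mathcal D$,
$$T\|\Delta\|_F^2\le\frac{16}\mu\|X\Delta\|_F^2+C_1\ell.\tag{7}$$

*Step 5: Conclusion.* On $\mathcal E$, the matrix $\Theta^\circ$ is feasible. With $D=\Theta^*-\Theta^\circ$, optimality of $\hat\Theta$ gives
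$$\|X\hat\Delta\|_F^2\le2\langle W,X\hat\Delta\rangle+\xi,\qquad\xi=\|XD\|_F^2+2\langle W,XD\rangle.$$
The last inner product is a sum of martingale differences, with second moment at most $\mathbb E\|XD\|_F^2\le1$. Hence $\mathbb E|\xi|\le3$.

Let $u=\|X\hat\Delta\|_F^2+T\|\hat\Delta\|_F^2$. By (6) and (7), $u\le C(\sqrt{\ell u}+|\xi|+\ell)$, and so $u\le C(\ell+|\xi|)$. We have shown that
$$\mathbb P\big(\mathcal E\cap\{u>C(s\Lambda+x+|\xi|)\}\big)\le3e^{-x}\qquad(x\ge0).$$
Integrating over $x$ gives $\mathbb E[u\mathbf 1_{\mathcal E}]\le Cs\Lambda$.

Zero is always feasible, so $u\le(\|Y\|_F+\|W\|_F)^2+2sTb'^2$ everywhere. This gives $(\mathbb Eu^2)^{1/2}\le C(pGT)^2$. By Cauchy–Schwarz, $\mathbb E[u\mathbf 1_{\mathcal E^c}]\le C$. $\square$

*Proof of Theorem 3.5.* Let $e=\max_{0\le h\le d}\|\hat\Gamma(h)-\Gamma(h)\|_\infty$. Integrating Proposition 3.1 with $n=T$, and using $\Lambda_0\le T$, gives $\mathbb Ee^2\le CG^4\Lambda_0/T$.

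Let $\Sigma_X=\mathbb EX_tX_t^\top$. The Yule–Walker equations state that $\Sigma_X\Theta^*=\mathbb EX_tZ_t^\top$. Every column of $\Theta^j$ has $\ell_1$ norm at most $L$, so
$$\|\hat\Sigma\Theta^j-\hat R-\Sigma_X(\Theta^j-\Theta^*)\|_\infty\le(1+L)e.$$

Let $U$ be the argument of $P_{\bar s}$ at step $j$. Let $J$ be the union of the indices retained by $P_{\bar s}$ and $\operatorname{supp}\Theta^*$, and let $U_J$ be the restriction of $U$ to $J$. Then $|J|\le\bar s+s$. By (2), $\|I-G^{-2}\Sigma_X\|\le1-1/\kappa$. Therefore
$$\|U_J-\Theta^*\|_F\le(1-1/\kappa)\|\Theta^j-\Theta^*\|_F+G^{-2}\sqrt{2\bar s}\,(1+L)e.$$

Thresholding discards the $(|J|-\bar s)_+$ smallest entries of $U_J$. The matrix $U_J-\Theta^*$ agrees with $U_J$ on at least $|J|-s$ entries of $J$. Comparing averages of squares, as in Lemma 1 of Jain et al. (2014), gives
$$\|P_{\bar s}U-U_J\|_F^2\le\frac s{\bar s}\|U_J-\Theta^*\|_F^2\le\frac1{4\kappa^2}\|U_J-\Theta^*\|_F^2.$$
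The projection $\Pi_L$ is nonexpansive and fixes $\Theta^*$. Hence
$$\|\Theta^{j+1}-\Theta^*\|_F\le\Big(1-\frac1{2\kappa}\Big)\|\Theta^j-\Theta^*\|_F+\frac32G^{-2}\sqrt{2\bar s}\,(1+L)e.$$
Iterating from $\|\Theta^*\|_F^2\le sb^2$ gives
$$\|\Theta^K-\Theta^*\|_F^2\le2sb^2\exp(-K/\kappa)+C\kappa^4s(1+L)^2G^{-4}e^2.$$
Taking expectations proves the theorem. $\square$

## C. Proofs for Section 3.3

We use the following form of Fano's inequality.

**Lemma C.1.** *Let $M\ge2$, and suppose $\mathrm{KL}(P_a\|Q)\le(\log M)/10$ for $a=1,\dots,M$. Then every test among $P_1,\dots,P_M$ has average error probability at least $1/4$.*

*Proof.* Let $\pi$ be the average success probability. Under $Q$, the corresponding average is $1/M$. Convexity and data processing bound the binary divergence by $\mathrm{kl}(\pi,1/M)\le(\log M)/10$.

It remains to check that $\mathrm{kl}(3/4,1/M)>(\log M)/10$. For $M=2$, the left side exceeds $0.13$. For $M\ge3$, it is at least $\frac34\log M-0.57$, which suffices. $\square$

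*Proof of Theorem 3.7.* Put
$$\rho=1-\frac2G,\qquad m=\min\{\lfloor s/2\rfloor,\lceil p/4\rceil\},\qquad n=\min\{d,\lceil TG/4\rceil\},$$
$$M=2n(p-2m+1),\qquad\tau^2=\min\Big\{1,\frac{\log M}{10T}\Big\}.$$
Then $m\ge s/4$. Since $1-\rho^2\le4/G$, we have $(n-1)(1-\rho^2)\le T$. Also $M\ge\max\{2,pd_{\rm eff}/8\}$, so $\log M\ge\frac14\log(pd_{\rm eff})$.

*Step 1: The models.* For $i\le m$, choose a sign $\sigma_i$, a lag $k_i\in\{d-n+1,\dots,d\}$ and a source $j_i\in\{m+1,\dots,p\}$. Draw these uniformly, subject to the sources being distinct. With $\Sigma_\varepsilon=I$, set
$$Z_{t,i}=\rho Z_{t-d,i}+\tau\sigma_iZ_{t-k_i,j_i}+\varepsilon_{t,i}\quad(i\le m),\qquad Z_{t,j}=\varepsilon_{t,j}\quad(j>m).$$
There are at most $2m\le s$ nonzero coefficients, and each column has $\ell_1$ norm at most 2. In block form,
$$I-\Theta^*(z)=\begin{pmatrix}(1-\rho z^d)I&-\tau F(z)\\0&I\end{pmatrix}.$$
Because the sources are distinct, $\|F(z)\|\le1$ for $|z|\le1$. Thus $\|\Theta^*\|_{\mathbb T}\le2$, and the inverse of this matrix has norm at most $(1+\tau)/(1-\rho)\le G$. All these models belong to $\mathcal P(s,G)$.

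*Step 2: Information about one equation.* Fix $i\le m$ and condition on the choices for the other equations. The triple $(\sigma_i,k_i,j_i)$ is then uniform on $M$ values. The sequence
$$U_t=\tau\sigma_iZ_{t-k_i,j_i}+\varepsilon_{t,i}$$
is white noise of variance $1+\tau^2$. So neither the law of series $i$ nor the joint law of the remaining series depends on the triple. Let $Q$ be the product of these two laws on the observed times. Series $i$ and $j_i$ are jointly independent of all other series. The divergence from $Q$ is therefore the mutual information between their observed segments.

The observed segment of series $i$ is an invertible linear function of
$$Z_{1,i},\dots,Z_{d,i},\ U_{d+1},\dots,U_N.$$
These variables are independent, since $Z_{t,i}=\sum_{l\ge0}\rho^lU_{t-ld}$. Their only correlations with the observed source come in disjoint pairs:

- $T$ pairs $(U_t,Z_{t-k_i,j_i})$ with $d<t\le N$, each with squared correlation $w=\tau^2/(1+\tau^2)$;
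- $d-k_i$ pairs $(Z_{t,i},Z_{t-k_i,j_i})$ with $k_i<t\le d$, each with squared correlation $(1-\rho^2)w$.

Since $y\mapsto-\log(1-y)$ is convex and $-\log(1-w)\le\tau^2$, the divergence equals
$$-\frac T2\log(1-w)-\frac{d-k_i}2\log\big(1-(1-\rho^2)w\big)\le\frac{\tau^2}2\big(T+(n-1)(1-\rho^2)\big)\le\frac{\log M}{10}.$$

*Step 3: Conclusion.* Distinct triples give values of the $i$-th column of $\Theta^*$ at squared distance at least $2\tau^2$. Apply Lemma C.1 to the test that selects the value nearest to the $i$-th column of $\tilde\Theta$. That column has Bayes risk at least $\tau^2/8$. Summing over $i\le m$ proves the theorem. $\square$

*Proof of Corollary 3.8.* If $G\le pd$, then both $G$ and $p\min\{d,T\}$ are at most $pd_{\rm eff}$. Hence $\Lambda\le2\log(pd_{\rm eff})$. Moreover, Algorithm 1 always satisfies $\|\hat\Theta-\Theta^*\|_F^2\le2s(2b+1)^2$. Now combine Theorems 3.4 and 3.7. $\square$

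*Proof of Theorem 3.9.* Put $\rho=1-2/G$ and $V=(1-\rho^2)^{-1}$, so that $V\ge\max\{1,G/4\}$. Set
$$n=\big\lfloor\min\{d/4,\ TV,\ e^{T/128}\}\big\rfloor,\qquad\tau^2=\frac{\log n}{50TV}\le\frac14.$$
For $j\in\{T+1,\dots,T+n\}$, let $k=d-j$. Since $d\ge8T$, we have $k>d/2$. Define
$$\phi(z)=1-\tau z^k,\qquad1-\Theta_j(z)=\phi(z)-\rho z^d\phi(1/z).$$
Let $P_j$ be the law of this autoregression with unit innovation variance:
$$Z_t=\rho Z_{t-d}+\tau(Z_{t-k}-\rho Z_{t-j})+\varepsilon_t.$$
By the maximum principle, $|z^d\phi(1/z)|\le|\phi(z)|$ on the closed unit disc. So $|1-\Theta_j(z)|\ge(1-\rho)/2=1/G$ there. Also $\|\Theta_j\|_1\le2$, and the model lies in $\mathcal P(3,G)$.

The Durbin–Levinson recursion (Brockwell & Davis, 1991, Proposition 5.2.1) relates prediction polynomials and error variances of consecutive orders by
$$a_d(z)=a_{d-1}(z)-\alpha z^da_{d-1}(1/z),\qquad v_d=(1-\alpha^2)v_{d-1},$$
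where $\alpha$ is the partial autocorrelation at lag $d$. This step is invertible for $|\alpha|<1$. Here $\alpha=\rho$, so $a_{d-1}=\phi$ and $v_{d-1}=V$.

Consequently, $Z_1,\dots,Z_d$ have the same law as in the autoregression with polynomial $\phi$ and innovation variance $V$. Each has variance $V/(1-\tau^2)$. The $j$ disjoint pairs at distance $k$ have correlation $\tau$, and all other correlations vanish. In particular, the presample covariance is at least $(V/2)I$.

Under the reference law $Q$, let the presample consist of independent $\mathcal N(0,V/(1-\tau^2))$ variables, and let $Z_t=\rho Z_{t-d}+\varepsilon_t$ afterwards. By the chain rule and $j\le2TV$,
$$\mathrm{KL}(P_j\|Q)=-\frac j2\log(1-\tau^2)+\frac{T\tau^2}2\,\mathbb E(Z_{t-k}-\rho Z_{t-j})^2\le(j+3TV)\tau^2\le\frac{\log n}{10}.$$
By Lemma C.1, the test $\hat\jmath=\arg\min_l\|X(\tilde\Theta-\Theta_l)\|_F$ errs with average probability at least $1/4$.

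For $l\ne j$, the difference $\Delta=\Theta_l-\Theta_j$ satisfies $\|\Delta\|_F^2\ge2\tau^2$ and $\|\Delta\|_{\mathbb T}\le4\tau$. All its active lags exceed $T$, so $X\Delta$ involves only the presample. Lemma B.1 with $\lambda=V/2$ gives
$$P_j\Big(\min_{l\ne j}\|X(\Theta_l-\Theta_j)\|_F^2\le\frac{TV\tau^2}4\Big)\le ne^{-T/64}\le\frac18.$$
If the test errs and this event does not occur, the triangle inequality gives
$$\|X(\tilde\Theta-\Theta_j)\|_F^2\ge\frac{TV\tau^2}{16}=\frac{\log n}{800}.$$
This happens with average probability at least $1/8$. Since $\log n\ge c\min\{T,\log d_{\rm eff}\}$, the first bound follows.

For the second bound, use the construction with $G=2$, which lies in every class $\mathcal P(s,G)$ with $s\ge3$. Then $\rho=0$, $V=1$, and $n=T$ for large $T$. The parameters are at squared distance $2\tau^2$, so Lemma C.1 gives risk at least $\tau^2/8=(\log T)/(400T)$. $\square$

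## D. Proofs for Section 4

*Proof of Proposition 4.1.* The columns of $X$ at lags $T,2T,\dots,\lfloor d/T\rfloor T$ use disjoint parts of the presample. They form $M=p\lfloor d/T\rfloor$ independent standard Gaussian vectors, independent of $Y$. Since $d\ge T^2\ge4$, we have $\log M\ge c\log(pd)$.

Fix a column $y$ of $Y$. Among these $M$ vectors, select the one whose component $g$ along $y$ is largest in magnitude. The squared norm $\chi$ of its orthogonal part has the $\chi^2_{T-1}$ law. Regressing $y$ on this vector lowers the residual sum of squares by
$$\|y\|_2^2\,\frac{g^2}{g^2+\chi}.$$
With probability at least $0.9$, we have $\|y\|_2^2\ge cT$, $g^2\ge c\log M$ and $\chi\le CT$. As $\log(pd)\le T$, the reduction is then at least $c\log(pd)$.

By Markov's inequality, with probability at least $0.8$ this holds for at least half of the first $s$ columns of $Y$. On that event, a solution of (1) reduces the objective from its value at zero by at least $cs\log(pd)$. A solution is optimal among its own scalar multiples, so its reduction equals $\langle Y,X\Theta^{\rm LS}\rangle$. Hence
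$$cs\log(pd)\le\langle Y,X\Theta^{\rm LS}\rangle\le\sqrt s\,\|X^\top Y\|_\infty\|\Theta^{\rm LS}\|_F.$$
Each entry of $X^\top Y$ is a centered sum of $T$ lagged products. Hanson–Wright and a union bound give $\|X^\top Y\|_\infty\le C\sqrt{T\log(pd)}$ with probability at least $0.9$. Combining the two events proves the proposition. $\square$
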